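# Stochastic Three-Operator Splitting at the Cost of One Gradient Estimate: Sharp Sample Complexity for Nonconvex and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Liu, Zhang, Gao and Cai introduced stochastic three-operator splitting (STOS) for minimizing $F+G+H$, where $F$ is smooth, $G$ is nonsmooth and nonconvex, and $H$ is a smooth expectation. Their main theorem reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ stochastic gradients. The best known bound for this class is $O(\varepsilon^{-3})$. We analyze STOS with an estimator whose cost follows the length of the trajectory. The cost is always $O(\varepsilon^{-3})$, and it is $O(\varepsilon^{-2})$ under a Kurdyka–Łojasiewicz (KL) property. With restarts, it becomes $(1+\nu)\sigma^2/\varepsilon^2$ for any prescribed $\nu>0$ and all small $\varepsilon$, where $\sigma^2$ bounds the variance of one sampled gradient. The constant $1$ is optimal. When $G$ has bounded domain, the result covers every semi-algebraic problem. It also covers almost every linear perturbation of an arbitrary problem, with no algebraic structure.

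**Keywords.** Nonconvex optimization · three-operator splitting · variance reduction · sample complexity · Kurdyka–Łojasiewicz property

**AMS subject classifications.** 90C15 · 90C26 · 90C60

## 1 Introduction

### 1.1 Background

Treatment planning for FLASH radiotherapy leads to a very large least-squares problem with two constraint sets, one of them nonconvex. For such problems, Bian et al. [1] replaced the gradient in Davis–Yin splitting [2] by a stochastic estimate. Their theorem for unbiased estimators [1, Section 3.1] bounds the mean squared stationarity residual by $O(1/T)$ after $T$ iterations. Its proof takes $T$ samples per iteration, so a residual of $\varepsilon$ costs $O(\varepsilon^{-4})$ samples.

By comparison, averaging $\sigma^2/\varepsilon^2$ samples estimates the gradient to accuracy $\varepsilon$ at one given point. We show that, for a wide class of nonconvex and nonsmooth problems, the whole optimization asymptotically costs no more than this.

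### 1.2 Model and algorithm

We study
$$
\min_{x\in\mathbb R^n}\ \Phi(x):=F(x)+G(x)+H(x),\qquad H(x)=\mathbb E_\xi H(x,\xi). \tag{1}
$$
No term is assumed convex. The smoothness constants $L,\beta$ and the variance bound $\sigma^2$ are specified in Assumption 3.1. Given an estimate $g_t$ of $\nabla H(y_t)$, the STOS iteration is
$$
y_t=\operatorname{prox}_{\gamma F}(x_{t-1}),\qquad
z_t\in\operatorname{prox}_{\gamma G}(2y_t-\gamma g_t-x_{t-1}),\qquad
x_t=x_{t-1}+z_t-y_t. \tag{2}
$$
Its residual is $r_t=(y_t-z_t)/\gamma$. We keep (2) and change the sampling and stopping rules.

> **Algorithm 1 (one stage of STOS).**
>
> **Step 0.** Choose $z_0\in\operatorname{dom}G$, $\ 0<\delta\le1/50$, $\ 0<\gamma\le\delta/(L+\beta)$ and $0<\varepsilon\le\delta^3\sigma$. Set
> $$x_0=z_0+\gamma\nabla F(z_0),\qquad \bar\varepsilon=\varepsilon/\delta,\qquad \rho=\delta^2\sigma/\beta,\qquad T=\lfloor\rho/(2\gamma\bar\varepsilon)\rfloor .$$
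>
> **Step 1 (epoch $j=1,2,\dots$).** Continue (2) with the estimator of Definition 2.1. If the sum of $\gamma\|r_t\|$ over the epoch reaches $\rho$ within $T$ iterations, call the epoch *long* and start the next one immediately. Otherwise end it after $T$ iterations, call it *short*, and go to Step 2.
>
> **Step 2.** Call an index $t$ of this epoch *eligible* if $\|r_t\|\le4\bar\varepsilon/\delta$. Draw $\tau$ uniformly from the eligible indices. Compute, one at a time, up to $m_j=\lfloor\log_2j\rfloor+1$ averages of $\lceil\delta\sigma^2/\varepsilon^2\rceil$ fresh sampled gradients at $y_\tau$. As soon as one is farther than $\bar\varepsilon$ from $g_\tau$, *reject* and start the next epoch.
>
> **Step 3.** If no rejection occurs, *accept*. Return the output $\hat z=z_\tau$ and the restart point $z^+$, which is the last eligible iterate $z_t$ of the epoch.

*Restarted STOS* runs Algorithm 1 with accuracies $\varepsilon_k=\delta^k\varepsilon_0$, $k=0,1,\dots$. Each stage begins at the restart point of the preceding one.

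### 1.3 Related work

For the full model (1), deterministic nonconvex analyses of (2) appear in [3, 4]. A stochastic analysis with convex $F$ and $G$ appears in [5].

When $F=0$, Xu, Jin and Yang [6] obtained $O(\varepsilon^{-3})$ samples for nonconvex $G$ using the SARAH/SPIDER estimator [7, 8]. Their result applies to (1) after merging $F$ with $H$. Arjevani et al. [9] proved a matching lower bound under mean-square smoothness, with a hard instance that changes with $\varepsilon$. Choosing SPIDER's batch sizes and refresh times by path length, as we do, appears in Zhou's work on finite sums [10].

When $F=G=0$, Fatkhullin et al. [11] obtained the function-value analogue of an $\varepsilon^{-2}$ bound under a *global* Łojasiewicz inequality. That hypothesis makes every stationary point a global minimizer, and their leading constant involves a condition number.

Sharp asymptotic constants are known for strongly convex problems, or given convergence to a nondegenerate solution [12, 13, 14]. In particular, Frostig et al. [13] approach the constant $1$ with geometrically growing batches, an idea we also use.

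Length bounds for deterministic gradient trajectories of definable functions are due to Kurdyka [15], D'Acunto and Kurdyka [16], and Josz [17]. Our potential $\Lambda$ is a truncated form of their desingularizing function. We apply it along each sample path, which avoids KL inequalities in expectation; those can fail [18].

### 1.4 Contributions

1. We bound the sample cost by a geometric length, with absolute constants (Theorem 3.2). This gives $O(\varepsilon^{-3})$ in general and $O(\varepsilon^{-2})$ under the KL property, without logarithmic factors.
2. Under the KL property, restarted STOS needs only $(1+\nu)\sigma^2/\varepsilon^2$ stochastic gradients for small $\varepsilon$ (Theorem 3.4 and Corollary 3.5). The leading term does not involve the dimension, the smoothness constants, the initial gap or the KL exponent. Saddle points and degenerate or nonisolated local minimizers are allowed.
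3. On bounded domains, the KL property holds for every semi-algebraic problem and for almost every linear perturbation of any problem (Proposition 2.4).
4. No algorithm achieves a constant below $1$ (Theorem 3.7).

**Notation and paper organization.** We write $\Phi_*=\inf\Phi$, $\Delta=\Phi(z_0)-\Phi_*$ and $[u]_+=\max\{u,0\}$. The Lebesgue measure of a set $A$ is $|A|$. The symbols $O_P$ and $o_P$ denote orders in probability. Section 2 contains the definitions, Section 3 the results and Section 4 the conclusion. Proofs are in Appendix A.

## 2 Notation and preliminaries

### 2.1 Variance-reduced gradient estimator

**Definition 2.1.** Let $\lambda=\beta\sigma/\varepsilon^2$. At the first iteration of an epoch, $g_t$ is the average of $\lceil\sigma^2/\varepsilon^2\rceil$ fresh sampled gradients at $y_t$, and the *anchor* is $\bar y=y_t$.

At each later iteration, let $h=\|y_t-\bar y\|$. If $\lambda h\le1$, set $g_t=g_{t-1}$. Otherwise draw $b=\lceil\lambda h\rceil$ fresh samples, set
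$$
g_t=g_{t-1}+\frac1b\sum_{i=1}^b\big(\nabla H(y_t,\xi_i)-\nabla H(\bar y,\xi_i)\big),
$$
and move the anchor to $y_t$.

### 2.2 Stationarity and descent length

For $z\in\operatorname{dom}\Phi$, define
$$
\partial_\gamma\Phi(z)=\big\{w:\ \Phi(u)\ge\Phi(z)+\langle w,u-z\rangle-\|u-z\|^2/\gamma\ \text{ for all }u\big\}.
$$
The *slope* is $|\partial\Phi|(z)=\operatorname{dist}(0,\partial_\gamma\Phi(z))$, taken to be $+\infty$ if the set is empty. Elements of $\partial_\gamma\Phi(z)$ are Fréchet subgradients, so the slope dominates the measure used in [1]:
$$
\operatorname{dist}\big(0,\nabla F(z)+\partial G(z)+\nabla H(z)\big)\le|\partial\Phi|(z).
$$

**Definition 2.2 (descent length).** For $v\ge\Phi_*$ and $\eta\ge0$, set
$$
s(v)=\inf_{z:\,\Phi(z)\le v}\max\Big\{|\partial\Phi|(z),\sqrt{(v-\Phi(z))/\gamma}\Big\},\qquad
\Lambda_\eta(v)=\int_{\Phi_*}^v\frac{du}{\max\{\eta,s(u)\}}.
$$

Each set $\{s<\eta\}$ is a union of nondegenerate intervals, so $s$ is Borel. For $\eta>0$, the function $\Lambda_\eta$ is nonnegative, nondecreasing and $1/\eta$-Lipschitz, and $\Lambda_\eta\le\Lambda_0$.

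### 2.3 Kurdyka–Łojasiewicz property

We use a uniform, two-sided form of the KL property, for the step size $\gamma$ at hand.

**Definition 2.3.** The function $\Phi$ has the *KL property* if there are numbers $c_1,\dots,c_K$, a number $\eta_0>0$, and a nondecreasing function $\omega:(0,\eta_0]\to[0,\infty)$ with $\int_0^{\eta_0}\omega(\eta)\eta^{-2}d\eta<\infty$, such that
$$
|\partial\Phi|(z)<\eta\le\eta_0\quad\Longrightarrow\quad\min_i|\Phi(z)-c_i|\le\omega(\eta).
$$

A Łojasiewicz exponent $\theta\in(0,1)$ corresponds to $\omega(\eta)=C\eta^{1/\theta}$. In every case $\omega(\eta)=o(\eta)$, because $\omega(\eta)/\eta\le2\int_\eta^{2\eta}\omega(u)u^{-2}du$.

For $\eta\le\eta_0$, the set $\{s<\eta\}$ is covered by $K$ intervals of length $2\omega(\eta)+\gamma\eta^2$. Writing $1/s=\int_s^\infty\eta^{-2}d\eta$ and using Tonelli's theorem gives
$$
\Lambda_0(v)\le K\int_0^{\eta_0}\Big(\frac{2\omega(\eta)}{\eta^2}+\gamma\Big)d\eta+\frac{v-\Phi_*}{\eta_0}. \tag{3}
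$$

Call $\Phi$ *confined* if $\{z:|\partial\Phi|(z)<\eta_0\}$ is bounded for some $\eta_0>0$. This is automatic when its domain is bounded.

**Proposition 2.4.** Let $\Phi$ be proper, closed and bounded below, and fix $\gamma>0$.

1. If $\Phi$ is confined and is semi-algebraic, or more generally definable in an o-minimal structure, then it has the KL property.
2. For Lebesgue-almost every $a\in\mathbb R^n$, the function $\Phi-\langle a,\cdot\rangle$ has the KL property whenever it is confined.

## 3 Convergence analysis

**Assumption 3.1.** We have $\Phi_*>-\infty$, and the following hold.

- **(a1)** $\nabla F$ is $L$-Lipschitz.
- **(a2)** $G$ is proper and closed, and $\operatorname{prox}_{\gamma G}$ has nonempty values. A measurable selection is used in (2).
- **(a3)** $H$ is differentiable and $\mathbb E_\xi\nabla H(x,\xi)=\nabla H(x)$. There are $\sigma,\beta>0$ such that, for all $x,x'$,
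$$
\mathbb E_\xi\|\nabla H(x,\xi)-\nabla H(x)\|^2\le\sigma^2,\qquad
\mathbb E_\xi\|\nabla H(x,\xi)-\nabla H(x',\xi)\|^2\le\beta^2\|x-x'\|^2 .
$$

These are the hypotheses of [1, Section 3.1], with two changes. The lower bound is made explicit, and smoothness of each component is weakened to smoothness in mean square. By Jensen's inequality, $\nabla H$ is $\beta$-Lipschitz.

### 3.1 Convergence rates for general objectives

**Theorem 3.2.** Suppose Assumption 3.1 holds, and let $\ell=\Lambda_{\bar\varepsilon}(\Phi(z_0))\le\Delta/\bar\varepsilon$. Algorithm 1 terminates almost surely. Its output and its number $S$ of stochastic gradient evaluations satisfy
$$
\mathbb E\,|\partial\Phi|(\hat z)^2\le25\,\delta^{-4}\varepsilon^2,\qquad
\mathbb ES\le\frac{2\sigma^2}{\varepsilon^2}\Big(1+\frac{20\,\ell}{\rho}\Big).
$$
The expected number of iterations is at most $(\rho+20\ell)/(\gamma\bar\varepsilon)$.

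**Remark 3.3.** Take $\delta=1/50$ and rescale $\varepsilon$ by an absolute constant. A root-mean-square residual $\varepsilon\le\sigma/10$ then costs
$$
O\Big(\frac{\sigma^2+\beta\sigma\min\{\Delta/\varepsilon,\ \Lambda_0(\Phi(z_0))\}}{\varepsilon^2}\Big)
$$
evaluations in expectation. The first term of the minimum has the order of the lower bound in [9], which is stated for fixed budgets. It does not involve $L$. Under the KL property, the second term is finite by (3), so $O(\varepsilon^{-2})$ evaluations and $O(\varepsilon^{-1})$ iterations suffice. The algorithm uses neither $\Delta$ nor the KL data.

### 3.2 Convergence rates under the KL property

**Theorem 3.4.** Suppose Assumption 3.1 holds and $\Phi$ has the KL property. Fix $0<\varepsilon_0\le\delta^3\sigma$. Let $\hat z_k$ be the output of stage $k$ of restarted STOS, and let $S_k$ count all stochastic gradient evaluations in stages $0,\dots,k$. Then
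$$
\limsup_{k\to\infty}\frac{\mathbb E\,|\partial\Phi|(\hat z_k)^2}{\varepsilon_k^2}\le1+80\delta,\qquad
\limsup_{k\to\infty}\frac{\varepsilon_k^2\,\mathbb ES_k}{\sigma^2}\le1+40\delta .
$$
The expected number of iterations in these stages is $O(1/\varepsilon_k)$.

**Corollary 3.5.** Fix $\nu>0$. There are $\delta,\gamma$ depending only on $\nu,L,\beta$, and a stage schedule depending only on $\nu,\sigma,\varepsilon$, with the following property. On every problem satisfying Assumption 3.1 and the KL property, and for all sufficiently small $\varepsilon$, the final output and total cost of restarted STOS satisfy
$$
\mathbb E\operatorname{dist}^2\big(0,\nabla F(\hat z)+\partial G(\hat z)+\nabla H(\hat z)\big)\le\varepsilon^2,
\qquad \mathbb ES\le(1+\nu)\frac{\sigma^2}{\varepsilon^2}.
$$
In particular, under Assumption 3.1 with $\operatorname{dom}G$ bounded, this holds in both of the following cases:

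1. $F$, $G$ and $H$ are semi-algebraic.
2. $F$, $G$ and $H$ are arbitrary, and $H(x,\xi)$ is replaced by $H(x,\xi)-\langle a,x\rangle$ with $a$ outside a null set.

**Remark 3.6.** The variance bound is used only at the points $y_t$. If $\operatorname{dom}G$ has diameter $R$, then Lemma A.1(a) and induction give $\|y_{t+1}-z_t\|\le R$. The bound is then needed only on a bounded set. Hence Corollary 3.5 applies to the penalized FLASH model of [1, Section 4] once the spot weights are given an upper bound.

### 3.3 Optimality of the constant

**Theorem 3.7.** Let $n=1$, $F=G=0$ and $H(x,\xi)=\beta x^2/2-\xi x$, where $\xi\sim\mathcal N(a,\sigma^2)$ and $a$ is unknown. Consider any family of algorithms indexed by $\varepsilon$, possibly randomized and with adaptive stopping. For each $c<1$, the set of $a$ such that
$$
\mathbb E_a|\Phi'(\hat z)|^2\le\varepsilon^2\quad\text{and}\quad\mathbb E_aS\le c\,\sigma^2/\varepsilon^2 \tag{4}
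$$
hold for all sufficiently small $\varepsilon$ has Lebesgue measure zero.

These quadratic problems satisfy Assumption 3.1 and the KL property. Thus $1+\nu$ in Corollary 3.5 cannot be replaced by any number below $1$.

## 4 Conclusion

For KL problems of the form (1), the optimal asymptotic cost of finding an $\varepsilon$-stationary point is $\sigma^2/\varepsilon^2$, and STOS attains it to within any factor greater than $1$. How small $\varepsilon$ must be depends on the problem, and our proof does not quantify this. Theorem 3.2 gives a nonasymptotic bound, whose constants we have not optimized.

## Appendix A. Proofs of main theorems

### A.1 Basic lemmas

Consider one run of Algorithm 1. Set $f=F+H$, $r_0=0$, and
$$
e_t=g_t-\nabla H(y_t),\qquad w_t=r_t-e_t+\nabla f(z_t)-\nabla f(y_t),\qquad W_t=\Phi(z_t)+2\delta\gamma\|r_t\|^2 .
$$
Since $\rho/(2\gamma\bar\varepsilon)=\delta^3\sigma/(2\beta\gamma\varepsilon)\ge25$, we have
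$$
\rho/4\le\gamma T\bar\varepsilon\le\rho/2. \tag{5}
$$
A short epoch therefore has $\sum\|r_t\|<4T\bar\varepsilon$. Hence it contains at least $(1-\delta)T$ eligible indices.

**Lemma A.1.** For arbitrary vectors $g_t$, the following hold.

**(a)** $\|y_{t+1}-z_t\|\le2\delta\gamma\|r_t\|$ for $t\ge0$, and $\|y_{t+1}-y_t\|\le2\gamma\|r_t\|$ for $t\ge1$.

**(b)** For $t\ge1$, $w_t\in\partial_\gamma\Phi(z_t)$ and $\|w_t\|\le\|r_t-e_t\|+\delta\|r_t\|$.

**(c)** For $t\ge1$,
$$
W_t+\tfrac\gamma5\|r_t\|^2\le W_{t-1}+2\gamma\|e_t\|^2, \tag{6}
$$
$$
(1-13\delta)\|w_t\|^2\le\tfrac2\gamma(W_{t-1}-W_t)+(1+13\delta)\|e_t\|^2. \tag{7}
$$

*Proof.* The first update in (2) is equivalent to $x_{t-1}=y_t+\gamma\nabla F(y_t)$. Thus $y_1=z_0$ and, for $t\ge1$,
$$
y_{t+1}-z_t=-\gamma\big(\nabla F(y_{t+1})-\nabla F(y_t)\big).
$$
So $\|y_{t+1}-z_t\|\le\delta(\|y_{t+1}-z_t\|+\gamma\|r_t\|)$, which gives (a).

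The second update says that $z_t$ minimizes
$$
u\mapsto G(u)+\langle\nabla f(y_t)+e_t,u-y_t\rangle+\|u-y_t\|^2/(2\gamma). \tag{8}
$$
Expanding around $z_t$ gives
$$
G(u)\ge G(z_t)+\langle r_t-e_t-\nabla f(y_t),u-z_t\rangle-\|u-z_t\|^2/(2\gamma).
$$
The gradient of $f$ is $(\delta/\gamma)$-Lipschitz. Adding the quadratic lower bound for $f$ at $z_t$ proves the inclusion in (b). The norm bound follows from the same Lipschitz property.

Now compare the values of (8) at $z_t$ and $z_{t-1}$, and use the two-sided quadratic bounds for $f$ at $y_t$. With $p=\|z_{t-1}-y_t\|$, we get
$$
\Phi(z_t)+\tfrac{(1-\delta)\gamma}2\|r_t\|^2-\gamma\langle e_t,r_t\rangle\le\Phi(z_{t-1})+\|e_t\|p+\tfrac{1+\delta}{2\gamma}p^2 .
$$
By (a), $\|e_t\|p\le\delta\gamma(\|e_t\|^2+\|r_{t-1}\|^2)$, and the last term is at most $\delta\gamma\|r_{t-1}\|^2$. Hence
$$
\tfrac2\gamma(W_{t-1}-W_t)\ge(1-5\delta)\|r_t\|^2-2\langle e_t,r_t\rangle-2\delta\|e_t\|^2. \tag{9}
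$$
Using $\langle e_t,r_t\rangle\le\|r_t\|^2/4+\|e_t\|^2$ and $\delta\le1/50$ gives (6).

For (7), put $b=\|r_t-e_t\|$. Since $\|r_t\|^2\le2b^2+2\|e_t\|^2$, the right side of (9) is at least
$$
(1-10\delta)b^2-(1+12\delta)\|e_t\|^2 .
$$
By (b), $\|w_t\|\le(1+\delta)b+\delta\|e_t\|$. The Cauchy–Schwarz inequality then gives $\|w_t\|^2\le(1+2\delta)\big((1+\delta)b^2+\delta\|e_t\|^2\big)$. Therefore $b^2\ge(1-3\delta)\|w_t\|^2-\delta\|e_t\|^2$, and (7) follows. ∎

By (b), every eligible index satisfies
$$
|\partial\Phi|(z_t)\le\|w_t\|\le\tfrac92\delta^{-2}\varepsilon+\|e_t\|. \tag{10}
$$

**Lemma A.2.** With $\Lambda=\Lambda_{\bar\varepsilon}$, every iteration satisfies
$$
\gamma\,[\,\|r_t\|-\bar\varepsilon\,]_+\le10\big(\Lambda(W_{t-1})-\Lambda(W_t)\big)+24\gamma\|e_t\|^2/\bar\varepsilon .
$$

*Proof.* Let $I=\Lambda(W_t+\gamma\|r_t\|^2/5)-\Lambda(W_t)\ge0$. Since $\Lambda$ is nondecreasing and $1/\bar\varepsilon$-Lipschitz, (6) gives
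$$
I\le\Lambda(W_{t-1})-\Lambda(W_t)+2\gamma\|e_t\|^2/\bar\varepsilon .
$$
It suffices to show that $\gamma\|r_t\|\le10I+4\gamma\|e_t\|^2/\bar\varepsilon$ whenever $\|r_t\|>\bar\varepsilon$.

If $\|e_t\|>\|r_t\|/2$, then $\|r_t\|\le\|r_t\|^2/\bar\varepsilon\le4\|e_t\|^2/\bar\varepsilon$.

Otherwise $\|w_t\|\le2\|r_t\|$. Every $v\in[W_t,W_t+\gamma\|r_t\|^2/5]$ satisfies $0\le v-\Phi(z_t)\le\gamma\|r_t\|^2$. Taking $z=z_t$ in Definition 2.2 gives $s(v)\le2\|r_t\|$ on this interval. Thus $I\ge\gamma\|r_t\|/10$. ∎

**Lemma A.3.** Let $X_j$ be the maximum of $\|e_t\|^2$ over epoch $j$. Conditionally on the history before that epoch, the mean of $X_j$ is at most $(1+3\delta)^2\varepsilon^2$. The estimator uses at most $(1+2\delta)\sigma^2/\varepsilon^2$ evaluations in the epoch.

*Proof.* Before the last iteration of the epoch, the sum of $\gamma\|r_t\|$ is below $\rho$. By Lemma A.1(a), the anchor displacements $h$ sum to at most $2\rho$.

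Let $t_0$ be the first index of the epoch, and let $\bar y$ be the anchor after $g_t$ is computed. Then
$$
e_t=e_{t_0}+M_t+\big(\nabla H(\bar y)-\nabla H(y_t)\big),
$$
where $M_t$ is the sum of the centered sampling errors of the updates. The query points, the batch size and the decision to continue are fixed before each batch is drawn. So $M_t$, stopped at the end of the epoch, is a martingale.

An update has conditional variance at most $\beta^2h/\lambda$. These variances sum to at most $2\beta^2\rho/\lambda=2\delta^2\varepsilon^2$. The last term in the display has norm at most $\beta/\lambda\le\delta^3\varepsilon$. By the inequalities of Doob and Minkowski, the conditional $L^2$ norm of $\sqrt{X_j}$ is at most
$$
(1+2\sqrt2\,\delta+\delta^3)\varepsilon\le(1+3\delta)\varepsilon .
$$

Each update uses $2\lceil\lambda h\rceil\le4\lambda h$ evaluations, for a total of at most $8\lambda\rho=8\delta^2\sigma^2/\varepsilon^2$. The first batch has size at most $(1+\delta)\sigma^2/\varepsilon^2$. ∎

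**Lemma A.4.** Condition on the history up to the draw of $\tau$ in a short epoch $j$, and let $\pi_j$ be the acceptance probability.

**(a)** If $\|e_\tau\|\le\bar\varepsilon/2$, then $1-\pi_j\le10\delta j\pi_j$.

**(b)** If $\|e_\tau\|>2\bar\varepsilon$, then $\|e_\tau\|^2\pi_j\le4\bar\varepsilon^2\delta^{m_j}$.

**(c)** The expected number of averages computed in Step 2 is at most $2+4j\pi_j$.

*Proof.* Write $m=m_j$, so that $2^m\le2j$. Then $\pi_j=q^m$, where $q$ is the probability that one average passes. Each average has variance at most $\varepsilon^2/\delta=\delta\bar\varepsilon^2$.

In case (a), Chebyshev's inequality gives $q\ge1-4\delta$. By convexity of $x\mapsto(1+x)^m$ on $[0,1]$,
$$
q^{-m}-1\le(1+5\delta)^m-1\le5\delta\,2^m\le10\delta j .
$$

In case (b), passing requires a sampling error of at least $\|e_\tau\|/2$. Thus $q\le4\delta\bar\varepsilon^2/\|e_\tau\|^2\le\delta$, which gives the claim.

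For (c), the expected number is $\sum_{i=0}^{m-1}q^i$. This is at most $2$ if $q\le1/2$, and at most $2^{m+1}q^m\le4j\pi_j$ otherwise. ∎

### A.2 Convergence rates for general objectives

*Proof of Theorem 3.2.* Let $J\le\infty$ be the number of epochs, and put $J_N=\min\{J,N\}$. Whether epoch $j$ takes place is known before it starts. Lemma A.3 therefore gives
$$
\mathbb E\sum_{j\le J_N}X_j\le(1+3\delta)^2\varepsilon^2\,\mathbb EJ_N. \tag{11}
$$
At most one of the first $J_N$ epochs is accepted. The others fall into three groups.

*Long epochs.* By (5), each contributes at least $\rho/2$ to $\sum_t\gamma[\,\|r_t\|-\bar\varepsilon\,]_+$. Sum Lemma A.2 over the first $J_N$ epochs, each of which has at most $T$ iterations. Using (5) and $\Lambda\ge0$, the number of long epochs is at most
$$
20\ell/\rho+24\bar\varepsilon^{-2}\sum_{j\le J_N}X_j .
$$

*Rejected epochs with $X_j>\bar\varepsilon^2/4$.* Their number is at most $4\bar\varepsilon^{-2}\sum_{j\le J_N}X_j$.

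*Other rejected epochs.* By Lemma A.4(a), their expected number is at most
$$
10\delta\sum_{j\le N}j\,\mathbb P(J=j)\le10\delta\,\mathbb EJ_N .
$$

Since $28\delta^2(1+3\delta)^2\le\delta$, adding these bounds and using (11) gives $(1-11\delta)\mathbb EJ_N\le1+20\ell/\rho$. Letting $N\to\infty$,
$$
(1-11\delta)\,\mathbb EJ\le1+20\ell/\rho. \tag{12}
$$
Thus $J<\infty$ almost surely, and (11) also holds with $J$ in place of $J_N$. There are at most $TJ$ iterations, so (5) and (12) give the iteration bound.

By Lemma A.4(c), the tests compute at most $6\,\mathbb EJ$ averages in expectation. Each uses at most $2\delta\sigma^2/\varepsilon^2$ evaluations. Together with Lemma A.3, this yields
$$
\mathbb ES\le(1+14\delta)\frac{\sigma^2}{\varepsilon^2}\,\mathbb EJ. \tag{13}
$$
The sample bound follows because $(1+14\delta)/(1-11\delta)\le2$.

Finally, by Lemma A.4(b), the accepted index $\tau$ satisfies
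$$
\mathbb E\|e_\tau\|^2\le4\bar\varepsilon^2+4\bar\varepsilon^2\sum_{j\ge1}\delta^{m_j}
=4\bar\varepsilon^2\Big(1+\frac{\delta}{1-2\delta}\Big)\le5\bar\varepsilon^2 .
$$
With (10), this gives $(\mathbb E\|w_\tau\|^2)^{1/2}\le5\delta^{-2}\varepsilon$. ∎

### A.3 Convergence rates under the KL property

The next lemma shows that a stage has nearly optimal cost and accuracy if it decreases $\Phi$ by $o(\varepsilon)$. We then show that late stages do so with probability tending to one.

**Lemma A.5.** For one run of Algorithm 1, set
$$
D=\Phi(z_0)-\Phi(z^+),\qquad\kappa=\frac{1+13\delta}{(1-\delta)(1-13\delta)} .
$$
Then
$$
(1-11\delta)\,\mathbb EJ\le1+\frac{20}\rho\,\mathbb E\min\{\ell,\ [D]_+/\bar\varepsilon\}, \tag{14}
$$
and, for every $d\ge0$,
$$
\mathbb E\,|\partial\Phi|(\hat z)^2\le\kappa(1+3\delta)^2\varepsilon^2\,\mathbb EJ+\frac{8\kappa d\varepsilon}{\delta\rho}+21\delta^{-5}\varepsilon^2\,\mathbb P(D>d). \tag{15}
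$$

*Proof.* For a short epoch $j$, let $t_j$ be its last eligible index and $\tau_j$ the index drawn in Step 2. Thus $z^+=z_{t_J}$.

Since $\mathbb EJ<\infty$, we may repeat the count leading to (12) without truncation. This time, sum Lemma A.2 only over $t\le t_J$, which still includes every long epoch. Because $W_{t_J}\ge\Phi(z^+)$,
$$
\Lambda(W_0)-\Lambda(W_{t_J})\le\min\{\ell,[D]_+/\bar\varepsilon\}.
$$
This proves (14).

For (15), let $\mathcal S$ be the set of short epochs $j\le J$ with $\Phi(z_0)-\Phi(z_{t_j})\le d$. Let $Y_j$ be the average of $\|w_t\|^2$ over the eligible indices of epoch $j$. Membership of $j$ in $\mathcal S$ is decided before $\tau_j$ is drawn, so
$$
\mathbb E\sum_{j\in\mathcal S}\|w_{\tau_j}\|^2=\mathbb E\sum_{j\in\mathcal S}Y_j .
$$
Let $j^*=\max\mathcal S$, with $j^*=0$ if $\mathcal S$ is empty. When $j^*>0$, sum (7) over $t\le t_{j^*}$. We have $W_0-W_{t_{j^*}}\le d$, and each short epoch has at least $(1-\delta)T$ eligible indices. Hence
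$$
\sum_{j\in\mathcal S}Y_j\le\kappa\sum_{j\le j^*}X_j+\frac{2\kappa d}{\gamma T}.
$$
This inequality is trivial when $j^*=0$.

If $J\in\mathcal S$, then $\|w_{\tau_J}\|^2$ is a term of $\sum_{j\in\mathcal S}\|w_{\tau_j}\|^2$. If $J\notin\mathcal S$, then $D>d$ and $j^*<J$. In that case (10) and Young's inequality give
$$
\|w_{\tau_J}\|^2\le(1+\delta)X_J+(1+\delta^{-1})\tfrac{81}4\delta^{-4}\varepsilon^2\le\kappa X_J+21\delta^{-5}\varepsilon^2 .
$$
No $X_j$ is counted twice in these two bounds. Therefore
$$
\mathbb E\|w_{\tau_J}\|^2\le\kappa\,\mathbb E\sum_{j\le J}X_j+\frac{2\kappa d}{\gamma T}+21\delta^{-5}\varepsilon^2\,\mathbb P(D>d).
$$
Now apply (11) and (5). ∎

*Proof of Theorem 3.4.* Let $V_k$ be the value of $\Phi$ at the start of stage $k$. In this proof, $J_k$ is the number of epochs in stage $k$, and $D_k=V_k-V_{k+1}$. The preceding bounds apply to each stage conditionally on its starting point. Note that $\rho$ is the same in all stages. The letter $C$ denotes constants independent of $k$.

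*Step 1: the values converge.* Write $\mathbb E_k$ for conditional expectation at the start of stage $k$. By (3) and (12),
$$
\mathbb E_kJ_k\le C(1+V_k-\Phi_*).
$$
Summing (6) up to the restart point gives $[V_{k+1}-V_k]_+\le2\gamma T\sum_jX_j$, with $T$ and $X_j$ taken from stage $k$. By (5) and (11),
$$
\mathbb E_k[V_{k+1}-V_k]_+\le\rho\,\varepsilon_k\,\mathbb E_kJ_k\le C\varepsilon_k(1+V_k-\Phi_*).
$$
Since $\prod_k(1+C\varepsilon_k)<\infty$, both $\mathbb EV_k$ and $\mathbb EJ_k$ are bounded in $k$. Consequently $\sum_k[V_{k+1}-V_k]_+$ is integrable.

As $V_k\ge\Phi_*$, the sequence $V_k$ converges almost surely to a limit $V_\infty$. Moreover, $V^*=\sup_kV_k$ is integrable. By (3), so is $\Lambda_0(V^*)$.

*Step 2: $D_k=o_P(\varepsilon_k)$.* By (10), (11) and the boundedness of $\mathbb EJ_k$, the slope at the restart point of stage $k$ is $O_P(\varepsilon_k)$. Since $\omega(\eta)=o(\eta)$, the KL property gives
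$$
\min_i|V_{k+1}-c_i|=o_P(\varepsilon_k).
$$
Hence $V_\infty\in\{c_1,\dots,c_K\}$ almost surely. This set is finite, so its point nearest to $V_{k+1}$ is eventually $V_\infty$. Thus $V_{k+1}-V_\infty=o_P(\varepsilon_k)$.

The ratio $\varepsilon_{k-1}/\varepsilon_k$ is constant, so also $V_k-V_\infty=o_P(\varepsilon_k)$. Subtracting proves the claim.

*Step 3: cost.* The variables $\min\{\Lambda_0(V^*),\ \delta[D_k]_+/\varepsilon_k\}$ are dominated by an integrable variable and tend to zero in probability. By (14),
$$
\limsup_k\mathbb EJ_k\le\frac1{1-11\delta}.
$$
Summing (13) over the stages gives
$$
\limsup_k\frac{\varepsilon_k^2\,\mathbb ES_k}{\sigma^2}
\le(1+14\delta)\limsup_k\sum_{i=0}^k\delta^{2(k-i)}\mathbb EJ_i
\le\frac{1+14\delta}{(1-11\delta)(1-\delta^2)}. \tag{16}
$$
The iteration bound follows from (5) and the boundedness of $\mathbb EJ_k$.

*Step 4: accuracy.* Apply (15) with $d=\zeta\varepsilon_k$. Let $k\to\infty$ and then $\zeta\downarrow0$. By Step 2,
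$$
\limsup_k\frac{\mathbb E\,|\partial\Phi|(\hat z_k)^2}{\varepsilon_k^2}\le\frac{\kappa(1+3\delta)^2}{1-11\delta}. \tag{17}
$$
The right sides of (16) and (17) are power series in $\delta$ with nonnegative coefficients, hence convex. Both equal $1$ at $\delta=0$. At $\delta=1/50$ they are below $1.8$ and $2.6$, respectively. They are therefore at most $1+40\delta$ and $1+80\delta$. ∎

*Proof of Corollary 3.5.* Choose $\delta\le1/50$ with $(1+41\delta)(1+81\delta)(1+\delta)^2\le1+\nu$, and set $\gamma=\delta/(L+\beta)$. Choose a positive integer $N$ with $\delta^{-1/N}\le1+\delta$. Consider the $N$ schedules starting from
$$
\varepsilon_0=\delta^{3+i/N}\sigma,\qquad i=0,\dots,N-1.
$$
Let $\varepsilon'$ be the largest accuracy in these schedules that is at most $\varepsilon/\sqrt{1+81\delta}$. Run its schedule through the stage with accuracy $\varepsilon'$. For small $\varepsilon$,
$$
\varepsilon'\ge\frac{\varepsilon}{(1+\delta)\sqrt{1+81\delta}} .
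$$
Apply Theorem 3.4 to each of the finitely many schedules. For all small $\varepsilon$, the mean squared slope is at most $(1+81\delta)\varepsilon'^2\le\varepsilon^2$. The expected cost is at most $(1+41\delta)\sigma^2/\varepsilon'^2\le(1+\nu)\sigma^2/\varepsilon^2$.

The two special cases follow from Proposition 2.4. A linear perturbation leaves $L,\beta,\sigma$ unchanged, and on a bounded domain it keeps $\Phi$ bounded below. ∎

### A.4 Verification of the KL property

*Proof of Proposition 2.4(1).* We follow the curve-selection argument of [15, 16]. It uses two facts from [19, Chapters 3, 6 and 7].

- A definable family of nonempty sets has a definable selection.
- For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain splits into a uniformly bounded number of points and open intervals. On each interval, the map is $C^1$ with monotone coordinates.

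Let $\eta_0$ be as in the definition of confinement. The function
$$
\mu(v)=\min\big\{\eta_0,\ \inf\{|\partial\Phi|(z):\Phi(z)=v\}\big\}
$$
is definable. Set $E=\{\mu<\eta_0\}$. For $\alpha\in(0,\eta_0)$ and $v\in E$, select $z_\alpha(v)$ definably so that
$$
\Phi(z_\alpha(v))=v,\qquad|\partial\Phi|(z_\alpha(v))<\min\big\{\eta_0,\ 2\max\{\alpha,\mu(v)\}\big\}.
$$
These curves lie in one bounded set. By the second fact, $\int_E\|z_\alpha'(v)\|\,dv\le C$ uniformly in $\alpha$.

Let $v$ be a point of differentiability and let $w\in\partial_\gamma\Phi(z_\alpha(v))$. For small $h$ of either sign,
$$
h=\Phi(z_\alpha(v+h))-\Phi(z_\alpha(v))\ge h\langle w,z_\alpha'(v)\rangle+o(|h|).
$$
Hence $\langle w,z_\alpha'(v)\rangle=1$, and so $2\|z'_\alpha(v)\|\ge1/\max\{\alpha,\mu(v)\}$. Integrating and letting $\alpha\downarrow0$ gives $\int_Edv/\mu(v)\le2C$.

Define $\omega(\eta)=|\{\mu<\eta\}|$ for $\eta\le\eta_0$. It is finite and nondecreasing. By Tonelli's theorem, $\int_0^{\eta_0}\omega(\eta)\eta^{-2}d\eta\le2C$.

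Choose $c_1,\dots,c_K$, with $K\ge1$, so that $\mu$ is monotone on each complementary interval. Suppose $\mu(v)<\eta$ and $v$ lies in one of these intervals. Then $\mu<\eta$ on the whole segment between $v$ and one end of the interval. That segment has length at most $\omega(\eta)<\infty$. Its end is therefore some $c_i$, and $|v-c_i|\le\omega(\eta)$.

Since $|\partial\Phi|(z)<\eta$ implies $\mu(\Phi(z))<\eta$, the KL property follows. ∎

*Proof of Proposition 2.4(2).* We use Minty's parametrization of a convex subdifferential; see [20] for a related genericity result for convex problems.

Let $\psi=\Phi+\|\cdot\|^2/\gamma$, and let $\psi^{**}$ be its closed convex envelope. It is proper because $\Phi$ is proper and bounded below. Set
$$
P=\operatorname{prox}_{\psi^{**}},\qquad Q(u)=u-(1+2/\gamma)P(u).
$$
The map $P$ is nonexpansive, so $Q:\mathbb R^n\to\mathbb R^n$ is Lipschitz. Consider the set where $Q$ is nondifferentiable or has a singular derivative. By Rademacher's theorem and the area formula [21, Chapter 3], its image under $Q$ is a null set.

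Fix $a$ outside this image, and suppose $\Phi_a=\Phi-\langle a,\cdot\rangle$ is confined with constant $\eta_0$. Note that $\partial_\gamma\Phi_a=\partial_\gamma\Phi-a$.

Let $w\in\partial_\gamma\Phi(z)$ satisfy $\|w-a\|<\eta\le\eta_0$. Then $w+2z/\gamma$ is the gradient of an affine minorant of $\psi$ that touches it at $z$. Hence $\psi^{**}(z)=\psi(z)$ and $w+2z/\gamma\in\partial\psi^{**}(z)$. For $u=(1+2/\gamma)z+w$, it follows that
$$
P(u)=z,\qquad Q(u)=w.
$$
By confinement, all such points $u$ lie in one compact ball $U$.

The map $Q$ has an invertible derivative at every point of $Q^{-1}(a)$. So $Q^{-1}(a)\cap U$ is compact and discrete, hence finite. If it is empty, then $\|Q-a\|$ is bounded away from zero on $U$, and the KL property is vacuous after decreasing $\eta_0$.

Otherwise list its points as $u_1,\dots,u_K$. There is $C$ such that
$$
\min_i\|u-u_i\|\le C\|Q(u)-a\|\qquad(u\in U).
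$$
This follows from the invertible derivatives near the $u_i$, and from compactness elsewhere. With $\bar z_i=P(u_i)$, we obtain $\|z-\bar z_i\|\le C\eta$ for some $i$.

Put $\bar\Phi=\psi^{**}-\|\cdot\|^2/\gamma-\langle a,\cdot\rangle$ and $c_i=\bar\Phi(\bar z_i)$. Then
$$
0\in\partial_\gamma\bar\Phi(\bar z_i),\qquad w-a\in\partial_\gamma\bar\Phi(z),\qquad\bar\Phi(z)=\Phi_a(z).
$$
The two subgradient inequalities give
$$
|\Phi_a(z)-c_i|\le\eta\|z-\bar z_i\|+\|z-\bar z_i\|^2/\gamma\le(C+C^2/\gamma)\eta^2 .
$$
This is the KL property with a quadratic $\omega$. ∎

### A.5 Optimality of the constant

*Proof of Theorem 3.7.* We use a finite-difference form of the information argument of Hodges and Lehmann [22]. The conclusion parallels Le Cam's theorem that superefficiency occurs only on null sets.

Let $A_m$ be the set of $a$ for which (4) holds for all $\varepsilon<1/m$. It suffices to show that the closure of $A_m$ is null. Fix $\varepsilon<1/m$, and put $Y=\beta\hat z$ and $M(a)=\mathbb E_aY$. Since $\Phi'(\hat z)=Y-a$, we have $|M(a)-a|\le\varepsilon$ on $A_m$.

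Take $a,a'\in A_m$ and set $h=|a-a'|$. Let $p,p'$ be the corresponding densities of the transcript, which consists of the random seed and the samples observed before stopping. At most $S$ samples are observed. Wald's identity for the Gaussian log-likelihood ratio gives
$$
\int(p-p')\log\frac p{p'}\le\frac{h^2}{2\sigma^2}\big(\mathbb E_aS+\mathbb E_{a'}S\big)\le\frac{ch^2}{\varepsilon^2}.
$$
We also have $(p-p')\log(p/p')\ge2(p-p')^2/(p+p')$. By Cauchy–Schwarz,
$$
|M(a)-M(a')|^2\le\int\Big(Y-\frac{a+a'}2\Big)^2(p+p')\cdot\int\frac{(p-p')^2}{p+p'}
\le\Big(\varepsilon+\frac h2\Big)^2\frac{ch^2}{\varepsilon^2}. \tag{18}
$$

Suppose the closure of $A_m$ has positive measure, and fix $\alpha\in(0,1)$. The closure has a Lebesgue density point. For small $\varepsilon$, the set $A_m$ therefore contains points $a_0<\dots<a_N$ with consecutive gaps at most $\alpha\varepsilon$ and with $a_N-a_0\ge\varepsilon/\alpha$.

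Taking square roots in (18) and summing along these points gives
$$
a_N-a_0-2\varepsilon\le|M(a_N)-M(a_0)|\le\sqrt c\,(1+\alpha/2)(a_N-a_0).
$$
Thus $1-2\alpha\le\sqrt c\,(1+\alpha/2)$. Letting $\alpha\downarrow0$ contradicts $c<1$. ∎
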